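# Heads Buy Prompt Length in Steps: Smooth Readouts from One Reweighting Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting $n$ prompt examples cannot resolve the posterior of an $m$-observation query over a $p$-dimensional latent until $n$ reaches order $m^{p/2}$. Smooth readouts escape this barrier, and we determine how far they escape in one attention layer. The layer has $H$ heads, each scoring an example by an arbitrary function of that example and the query. Gates that may depend on the whole prompt combine the heads. One set of weights must return the posterior expectation of every $s$-smooth function to accuracy $o(m^{-1/2})$. The model is regular and known, and $p,s,H$ are fixed.

For $s=2$, the necessary and sufficient prompt length has threshold $m^{(p+2)/4}$ for every $H\le p-2$. Head $p-1$ saves a factor $\log m$, heads $p$ and $p+1$ lower the threshold to $m^{(p+1)/4}$ and $m^{p/4}$, and further heads save nothing. We obtain equally sharp thresholds for all $1<s\le2$. For every $s>1$ and $H\ge2$ we find the exact exponent, which solves a lattice-point problem. The lower bounds rest on an inverse theorem for sums of random rank-one matrices and on the semicontinuity of complex singularity exponents.

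## 1 Introduction

A query of $m$ observations locates its latent to within $m^{-1/2}$. The paper [1] proves that no reweighting of a prior-drawn prompt matches the posterior at this scale, in Wasserstein distance, with fewer than order $m^{p/2}$ examples. It also notes that point readouts can be cheaper. A heuristic calculation there suggests that a tempered softmax needs only $m^{(p+2)/4}$ examples [1, Remark 5.5], and no lower bound is given for such readouts. This paper supplies the lower bound, for arbitrary scores and any fixed number of heads, together with matching constructions.

**Why a class of readouts.** When the model is known, the posterior expectation of one known function can be computed from the query alone. The prompt matters when its examples carry values $g(x_i)$ of a function that the attention pattern does not know. We therefore ask one set of weights to serve all $g$ in a Hölder ball of order $s$. For probability weights, the case $s=1$ is the Wasserstein criterion of [1].

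| Heads | Threshold for $1<s\le 2$ | At $s=2$ |
|---|---|---|
| $H\le p-2$ | $m^{1+(p-2)/(2s)}$ | $m^{(p+2)/4}$ |
| $H=p-1$ | $m^{1+(p-2)/(2s)}/\log m$ | $m^{(p+2)/4}/\log m$ |
| $H=p$ | $m^{1/2+(p-1)/(2s)}$ | $m^{(p+1)/4}$ |
| $H\ge p+1$ | $m^{p/(2s)}$ | $m^{p/4}$ |

Table 1: The threshold $n^*_H$. A prompt length $n$ suffices if and only if $n/n^*_H\to\infty$ (Theorem 4.1).

**The hull-versus-noise argument.** Take $s=2$. A head that averages the atoms within distance $h$ of the target has bias of order $h^2$, and sampling displaces its barycenter by about $h/\sqrt{nh^p}$. Gates can correct the displacement only inside the affine hull of the $H$ barycenters. This leaves $q=p+1-H$ directions uncorrected.

In those directions the remaining option is to favor atoms near the hull, and the best weights are inverse squared distances. The integral of $|u|^{-2}$ near the origin of $\mathbb R^q$ diverges polynomially for $q=1$, diverges logarithmically for $q=2$, and converges for $q\ge3$. These cases give the first three rows of Table 1. The difficulty is to exclude every other strategy, including discontinuous scores, correlated heads and large cancelling gates.

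**A counting law at higher smoothness.** For $s>2$, higher moments must also be corrected. On a box with sides $h^{a_1},\dots,h^{a_p}$, the monomial $x^\nu$ has size $h^{a\cdot\nu}$. With $H$ heads one can match the $H$ largest monomials exactly and leave the others to averaging. This costs $m^{\rho/(2s)}$ examples, where

$$
\rho(p,s,H)=\min\Big\{\sum_{l=1}^p a_l+2(s-b)\ :\ a\in[1,\infty)^p,\ \ 0\le b\le s,\ \ \#\{\nu\in\mathbb N_0^p:a\cdot\nu<b\}\le H\Big\}. \tag{1}
$$

We prove that no choice of scores improves this exponent.

**Scope of the lower bound.** Scores may not depend on the readout $g$ or on other prompt examples, so earlier layers of prompt self-attention are excluded. Each head passes one weighted sum of the values $g(x_i)$. A vector-valued head that passes several such sums counts as several heads. Head dimension, feature maps and the final decoder are unrestricted. As in [1, Section 3], the context and prior are known, and our constructions use this knowledge.

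**Contributions.**

(i) *A lower bound for arbitrary scores and gates.* A successful layer requires a certain integral, which we call the capacity, to be at least of order $1/n$ (Theorem 3.1, Proposition 3.2).

(ii) *Sharp thresholds for $1<s\le2$.* Table 1 is exact, including its logarithm, and convex gates attain it (Theorem 4.1). In the Gaussian location model with a locally Lipschitz prior and $s=2$, one tempered head is order-optimal among all layers with at most $p-2$ heads (Example 4.2).

(iii) *The exponent at every smoothness.* For $s>1$ and $H\ge2$, the prompt complexity is $m^{\rho/(2s)+o(1)}$. A single softmax head gains nothing from smoothness beyond $s=2$ (Theorem 5.1).

**Related work.** The closest work is [1], from which we take the model and the question. The view of attention as kernel smoothing is due to Tsai et al. [14]. Zuo et al. [15] separate local constant from local linear attention through boundary bias in noisy regression. Ching et al. [3] implement local polynomial regression with deep transformers. Our obstruction occurs at interior points, with noiseless values and a known design density. Head-count lower bounds for Boolean functions appear in [12]. With unrestricted weights, $n^{-s/p}$ is the familiar rate of recovery from random samples; see [9].

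Our constructions combine inverse-square weights [13] with the classical devices of higher-order kernels and moment matching. Theorem 3.1 was suggested by Flanders's argument on spaces of matrices of bounded rank [6]. Comparing codimension with a singularity exponent by degenerating to monomials is an idea of de Fernex, Ein and Mustață [4], and it relies on semicontinuity [5]. Complex exponents have also been used to obtain uniform real sublevel bounds, for example in [8].

## 2 Setup

Latents lie in a compact set $\mathcal X\subset\mathbb R^p$ and have prior density $\bar p$. Given $x$, an observation has density $\exp\{\eta(x)^\top T(y)-A(\eta(x))\}$ in a regular exponential family. The prompt consists of $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim\bar p$. The query is an independent block of $m$ observations at a latent $x_0$, with average statistic $\bar T_m$ and posterior $\Pi_m$.

An *$H$-head layer* has measurable kernels $w_1,\dots,w_H\ge0$, which may depend on $m$, $n$, the model and the query. The kernels are exponentiated scores, and a zero is a mask. The layer outputs

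$$
\hat\alpha=\sum_{j=1}^H\gamma_j\alpha_j,\qquad \alpha_j=\frac{\sum_i w_j(x_i,y_i)\,\delta_{x_i}}{\sum_i w_j(x_i,y_i)},
$$

with $\alpha_j=0$ if its denominator vanishes. The real gates $\gamma_j$ are measurable functions of the query and the entire prompt. They are *convex* if they are nonnegative and sum to one.

Absorbing the denominators into the gates gives the form

$$
\hat\alpha_\gamma=\sum_{i=1}^n \big(\gamma\cdot w(x_i,y_i)\big)\,\delta_{x_i},\qquad \gamma\in\mathbb R^H. \tag{2}
$$

Section 3 uses only (2) and allows kernels of either sign. It therefore also covers linear and sigmoid attention.

Fix $s>1$ and put $D=\lceil s\rceil-1$. For $g:\mathbb R^p\to\mathbb R$, let $\|g\|_s$ be the maximum of the sup norms of its derivatives of order at most $D$ and the $(s-D)$-Hölder constants of its derivatives of order $D$. Define

$$
d_s(\alpha,\alpha')=\sup_{\|g\|_s\le1}\Big|\int g\,d\alpha-\int g\,d\alpha'\Big|.
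$$

A prompt length $n=n(m)$ *suffices for $(H,s)$* if some sequence of $H$-head layers has $\sqrt m\,d_s(\hat\alpha,\Pi_m)\to0$ in probability. Constants $c,C$ may depend on $p,s,H$ and the model, but not on $m$, $n$ or the kernels.

### 2.1 Running system

The Gaussian location system has $Y\mid x\sim\mathcal N(x,\sigma^2I)$ and $T(y)=y$. Its Bayes kernel is $\exp\{-m|x-\bar T_m|^2/(2\sigma^2)\}$. Tempering replaces the width $\sigma/\sqrt m$ by a larger bandwidth $h$.

### 2.2 The posterior as seen by smooth readouts

**Assumption 2.1.** *The point $x_0$ is interior to $\mathcal X$. The density $\bar p$ is bounded, and is bounded away from zero near $x_0$. The map $\eta$ is Lipschitz. The one-observation divergence satisfies $c|x-x_0|^2\le \mathrm{KL}(x_0\|x)\le C|x-x_0|^2$ on $\mathcal X$.*

For bounded prior densities, this follows from the Euclidean case of [1, Assumption 2.1].

**Lemma 2.2 (Reduction to a point).** *Under Assumption 2.1, the posterior mean $z$ tends to $x_0$ in probability, and $d_s(\Pi_m,\delta_z)=o_P(m^{-1/2})$ for every $s>1$. (Proof: Appendix A.)*

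The layer must therefore reproduce evaluation at a point $z$ that is independent of the prompt.

## 3 Gated Reweighting: the Lower Bound

Apply (2) to a vector $v$ of test functions. As the gates vary, the result ranges over the column space of $\sum_i v(x_i)\,w(x_i,y_i)^\top$. The next theorem describes when such a space can reliably point in a prescribed direction.

Write $v^0$ for the first coordinate of $v\in\mathbb R^{1+M}$ and $e_0$ for the corresponding basis vector. For a subspace $S$, let $\theta(S)$ be the length of the projection of $e_0$ onto $S$. We use the convention $0/0=0$.

**Theorem 3.1 (Inverse theorem for rank-one sums).** *For every $H$ there is $\varepsilon_H>0$, depending only on $H$, with the following property. Let $(v_i,w_i)_{i\le n}$ be i.i.d. copies of $(v,w)\in\mathbb R^{1+M}\times\mathbb R^H$, where $\mathbb P(v=0)\ge\frac12$. Let $R$ be the column space of $\sum_i v_iw_i^\top$. If*

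$$
\mathbb P\{\theta(R)\ge\tfrac12\}\ge1-\varepsilon_H,
$$

*then there is a deterministic subspace $S$ with $\dim S\le H$, $\theta(S)\ge\frac14$ and*

$$
n\,\mathbb E\min\Big\{1,\frac{(v^0)^2}{\operatorname{dist}(v,S)^2}\Big\}\ge\varepsilon_H .
$$

No moment assumption is made, so the theorem includes hard selection and heavy-tailed weights.

*Proof sketch.* Switch each example on or off with a fair coin. The exterior product of the columns is a polynomial of degree at most $H$ in the coins, so its total influence is at most a constant times its second moment. An example far from the span produced by the others has large influence relative to its contribution in direction $e_0$. Some examples must therefore lie near their leave-one-out spans. Hypercontractivity shows that, with probability bounded below, all these spans remain aligned with $e_0$. Full proof: Appendix B. □

Let $\Phi(x)=(x^\nu)_{1\le|\nu|\le D}\in\mathbb R^M$ list the nonconstant monomials of degree below $s$. Define the *capacity*

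$$
\mathcal C(h)=\sup_{\substack{E\subset\mathbb R^M\text{ linear}\\ \dim E\le H-1}}\ \int_{|x|\le h}\min\Big\{1,\frac{h^{2s}}{\operatorname{dist}(\Phi(x),E)^2}\Big\}\,dx. \tag{3}
$$

**Proposition 3.2 (Capacity lower bound).** *Suppose $\bar p$ is bounded. There are $c,h_0>0$ such that, for every $z\in\mathbb R^p$, every $0<h\le h_0$ and every deterministic measurable $\mathbb R^H$-valued kernel $w$,*

$$
n\,\mathcal C(h)\le c\quad\Longrightarrow\quad \mathbb P\Big\{\inf_{\gamma\in\mathbb R^H}d_s(\hat\alpha_\gamma,\delta_z)\ge ch^s\Big\}\ge\varepsilon_H .
$$

*Consequently, under Assumption 2.1, if $n$ suffices for $(H,s)$, then there is $h_m=o(m^{-1/(2s)})$ with $n\,\mathcal C(h_m)\ge c$ for all large $m$. (Proof: Appendix B.)*

*Remark 3.3 (Nonlinear decoders).* Suppose the readout is an arbitrary function of the query, the prompt and the $H$ numbers $\int g\,d\alpha_j$. It cannot distinguish $g$ from $-g$ when all these numbers vanish. Its worst-case error is therefore at least

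$$
\sup\Big\{\Big|\int g\,d\Pi_m\Big|:\ \|g\|_s\le1,\ \int g\,d\alpha_j=0\text{ for all }j\Big\}.
$$

By Hahn–Banach, this equals $\min_\gamma d_s(\sum_j\gamma_j\alpha_j,\Pi_m)$. This is Smolyak's lemma (see [10]), and it extends our lower bounds to all such decoders.

## 4 Head Placement

When $s\le2$ we have $\Phi(x)=x$, and (3) is an elementary integral. Its integrand also shows where the heads should attend.

**Theorem 4.1 (Sharp thresholds).** *Under Assumption 2.1, let $1<s\le2$ and $H\ge1$, and let $n_H^*$ be as in Table 1. Then $n$ suffices for $(H,s)$ if and only if $n/n_H^*\to\infty$. In that case convex gates suffice. (Proof: Appendix C.)*

The construction places heads at the vertices of a small simplex around $z$. The gates remove the barycenter error exactly along the simplex. Across it, each head uses truncated inverse-square weights.

**Example 4.2 (Tempering).** Take the Gaussian location system with $\bar p$ Lipschitz near $x_0$, and let $s=2$. If $h\to0$ and $nh^p\to\infty$, a tempered head satisfies

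$$
d_2(\hat\alpha,\Pi_m)=O_P\big(h^2+h/\sqrt{nh^p}+1/m\big)
$$

(Appendix C). It therefore succeeds when $n\gg m^{(p+2)/4}$, which confirms the heuristic of [1]. For $p\ge3$, Theorem 4.1 shows that no layer with at most $p-2$ heads improves this order. For $p=2$, one inverse-square head already succeeds when $n\gg m/\log m$.

## 5 Higher Smoothness: Counting Monomials

**Theorem 5.1 (Exact exponent).** *Under Assumption 2.1, let $s>1$ and $H\ge2$, and let $\rho$ be given by (1).*

*(a) If $n/m^{\rho/(2s)}\to\infty$, then $n$ suffices for $(H,s)$, using real gates.*

*(b) If $n$ suffices for $(H,s)$, then $n/m^{\rho/(2s)-\epsilon}\to\infty$ for every $\epsilon>0$.*

*For one head and $s>2$, a prompt length suffices for $(1,s)$ if and only if it suffices for $(1,2)$. (Proof: Appendix E.)*

Part (b) requires a bound on (3) for every subspace $E$. The set where $\Phi(x)$ is close to $E$ can follow a curved or singular variety. The next lemma shows that, at the level of exponents, such a set is no larger than the best coordinate box. For $0\le b\le s$, put

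$$
\ell(b)=\min\Big\{\sum_l a_l:\ a\in[1,\infty)^p,\ \#\{\nu\in\mathbb N_0^p:a\cdot\nu<b\}\le H\Big\}.
$$

The constraints here and in (1) are closed, so the minima exist, and $\rho=\min_b\{\ell(b)+2(s-b)\}$.

**Lemma 5.2 (Boxes are extremal).** *For $0<b\le s$ and $\epsilon>0$ there is $C$ such that, for all $0<h\le1$ and all subspaces $E\subset\mathbb R^M$ of dimension at most $H-1$,*

$$
\operatorname{vol}\{x\in\mathbb R^p:\ |x|\le h,\ \operatorname{dist}(\Phi(x),E)\le h^b\}\le C\,h^{\ell(b)-\epsilon}.
$$

*(Proof: Appendix D.)*

**Corollary 5.3 (Values of the exponent).** *Let $s>1$.*

*(a) If $H\le p-1$, then $\rho=p+2s-2$.*

*(b) The smallest possible value, $\rho=p$, occurs if and only if $H\ge\binom{p+D}{p}$.*

*(c) If $p=1$, then $\rho=\max\{1,s/H\}$.*

*(Proof: Appendix E.)*

The intermediate steps are irregular. For $p=2$ and $s=3$, formula (1) gives $\rho=\frac92,3,3,\frac52,2$ for $H=2,\dots,6$. The prompt-length exponents are $\frac34,\frac12,\frac12,\frac5{12},\frac13$. Thus the fourth head leaves the exponent unchanged, while the fifth lowers it.

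### 5.1 What is left open

For $s>2$ and $H\ge2$, Theorem 5.1 does not determine subpolynomial factors. Table 1 shows that logarithms can occur already at lower smoothness. The constant $\varepsilon_H$ decays exponentially in $H$, and we do not treat a growing number of heads. We also do not determine the thresholds when the gates must be fixed before the prompt is seen, although our lower bounds apply to that case.

## 6 Discussion

The barrier in [1] comes from the absence of atoms near the query. Smooth readouts meet a second barrier, which persists when nearby atoms are plentiful. Their empirical moments fluctuate, and a layer can correct only as many moments as it has heads. For twice-smooth readouts and $p\ge3$, the gap between one head and $p+1$ heads is a factor $\sqrt m$ in prompt length. Larger head dimension and richer token-wise feature maps cannot reduce it. These results concern what a layer can represent, and we make no claim that training finds the optimal heads.

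## A Reduction to a Point

*Proof of Lemma 2.2.* Let $Z=\sqrt m\,|\bar T_m-\mathbb E_{x_0}T|$, so that $Z=O_P(1)$. The log-likelihood ratio of $x=x_0+u/\sqrt m$ against $x_0$ is

$$
m\{\eta(x)-\eta(x_0)\}^\top(\bar T_m-\mathbb E_{x_0}T)-m\,\mathrm{KL}(x_0\|x).
$$

It lies between $-CZ|u|-C|u|^2$ and $CZ|u|-c|u|^2$. Bound the normalizer below by integrating over $|u|\le1$. For large $m$ this gives

$$
m\int|x-x_0|^2\,d\Pi_m\le Ce^{CZ}\int_{\mathbb R^p}|u|^2e^{CZ|u|-c|u|^2}\,du=O_P(1).
$$

Hence $z\to x_0$ in probability and $\int|x-z|^2d\Pi_m=O_P(1/m)$.

Put $s'=\min\{s,2\}$. If $\|g\|_s\le1$, then $|g(x)-g(z)-\nabla g(z)\cdot(x-z)|\le C|x-z|^{s'}$. The linear term has posterior mean zero. Jensen's inequality gives $d_s(\Pi_m,\delta_z)=O_P(m^{-s'/2})$, and $s'>1$. □

## B Proofs for Section 3

We use two standard facts [11, Chapters 2 and 9]. Let $f$ be a multilinear polynomial of degree at most $H$ in independent fair bits $t_i\in\{0,1\}$, with values in a Euclidean space. Put $\partial_if=f|_{t_i=1}-f|_{t_i=0}$. Then

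$$
\sum_i\mathbb E|\partial_if|^2\le4H\,\mathbb E|f|^2,\qquad (\mathbb E|f|^4)^{1/2}\le3^H\,\mathbb E|f|^2. \tag{4}
$$

The first follows from Parseval's identity. The second is Bonami's inequality, applied to each coordinate and summed by Minkowski's inequality.

*Proof of Theorem 3.1.* Write $\varepsilon=\varepsilon_H$, to be chosen below.

*Step 1 (fair coins).* We may set $w=0$ whenever $v=0$. The law of $(v,w)$ then has mass at least $\frac12$ at the origin. We can therefore write $(v_i,w_i)=t_i(\xi_i,\omega_i)$, with i.i.d. pairs $(\xi_i,\omega_i)$ and independent fair bits $t_i$. Put

$$
U(t)=\sum_it_i\,\xi_i\omega_i^\top ,
$$

and let $R(t)$ be its column space. Let $t^{(i)}$ be $t$ with its $i$th coordinate set to zero, and put $R_i=R(t^{(i)})$.

By Markov's inequality, with probability at least $\frac12$ the pairs satisfy $\mathbb P_t\{\theta(R)<\frac12\}\le2\varepsilon$. Fix such pairs for Steps 2–4.

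*Step 2 (the exterior product).* Let $r=\max_t\operatorname{rank}U(t)$. Then $1\le r\le H$, provided $2\varepsilon<1$. Select $r$ columns that are independent for some $t$, and let $F(t)$ be their exterior product. Let $\omega_i'\in\mathbb R^r$ be the selected coordinates of $\omega_i$. The Cauchy–Binet formula gives

$$
F(t)=\sum_{i_1<\dots<i_r}t_{i_1}\cdots t_{i_r}\det(\omega'_{i_1},\dots,\omega'_{i_r})\ \xi_{i_1}\wedge\dots\wedge\xi_{i_r}.
$$

Thus $F$ is a nonzero multilinear polynomial of degree at most $H$.

Let $\iota$ denote contraction with $e_0$, an operator of norm at most one. If $F(t)\ne0$, the selected columns span $R(t)$, by maximality of $r$. Choose an orthonormal basis of $R(t)$ in which every vector but the first is orthogonal to $e_0$. In this basis one sees that

$$
|\iota F(t)|=\theta(R(t))\,|F(t)|. \tag{5}
$$

*Step 3 (a deterministic inequality).* Define

$$
G_i=\sum_{\substack{i_2<\dots<i_r\\ i_2,\dots,i_r\ne i}}t_{i_2}\cdots t_{i_r}\det(\omega_i',\omega'_{i_2},\dots,\omega'_{i_r})\ \xi_{i_2}\wedge\dots\wedge\xi_{i_r},
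$$

which is the scalar $\omega_i'$ when $r=1$. The expansion of $F$ gives

$$
\partial_iF=\xi_i\wedge G_i,\qquad \iota F=\sum_it_i\,\xi_i^0\,G_i .
$$

Expanding each determinant along its first column writes $G_i$ as a combination of exterior products of columns of $U(t^{(i)})$. Hence $G_i\in\bigwedge^{r-1}R_i$.

Split $\xi_i=\xi_i^\parallel+\xi_i^\perp$ along $R_i$. The terms $\xi_i^\parallel\wedge G_i$ and $\xi_i^\perp\wedge G_i$ are orthogonal, and the second has norm $|\xi_i^\perp||G_i|$. Therefore $|\partial_iF|\ge\operatorname{dist}(\xi_i,R_i)\,|G_i|$. Put

$$
\Sigma=\sum_i\frac{(v_i^0)^2}{\operatorname{dist}(v_i,R_i)^2}.
$$

If $\Sigma$ is finite, Cauchy–Schwarz yields

$$
|\iota F|^2\le\Sigma\,\sum_i|\partial_iF|^2. \tag{6}
$$

*Step 4 (a good event).* Rescale $F$ so that $\mathbb E_t|F|^2=1$. This preserves (5) and (6). By (4) and the Paley–Zygmund inequality,

$$
\mathbb P_t\{|F|^2\ge\tfrac12\}\ge\kappa:=\tfrac14\,9^{-H}.
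$$

Call $i$ *bad* if $\theta(R_i)<\frac12$. Conditioning on $t_i=0$ shows that each $i$ is bad with probability at most $4\varepsilon$. Cauchy–Schwarz and (4) give

$$
\mathbb E_t\sum_{i\text{ bad}}|\partial_iF|^2\le2\sqrt\varepsilon\sum_i(\mathbb E_t|\partial_iF|^4)^{1/2}\le8H3^H\sqrt\varepsilon .
$$

Choose $\varepsilon$ with $2\varepsilon+400H3^H\sqrt\varepsilon\le\kappa/4$. By Markov's inequality, the following hold together with probability at least $\kappa/2$:

$$
\theta(R)\ge\tfrac12,\qquad |F|^2\ge\tfrac12,\qquad \sum_i|\partial_iF|^2\le\frac{16H}{\kappa},\qquad \sum_{i\text{ bad}}|\partial_iF|^2\le\frac1{50}.
$$

On this event, (5) and (6) imply $\Sigma\ge\kappa/(128H)$.

On the same event, every bad $i$ satisfies $|F(t^{(i)})-F(t)|\le|\partial_iF|\le|F(t)|/5$. Hence $F(t^{(i)})\neq0$, and (5) gives

$$
\theta(R_i)\ge\frac{1/2-1/5}{1+1/5}=\frac14 .
$$

So $\theta(R_i)\ge\frac14$ for every $i$, bad or not.

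*Step 5 (decoupling).* Truncating each term of $\Sigma$ at one preserves the lower bound $\kappa/(128H)$. Averaging over the coins and the pairs gives

$$
\sum_i\mathbb E\Big[\mathbf 1\{\theta(R_i)\ge\tfrac14\}\min\Big\{1,\frac{(v_i^0)^2}{\operatorname{dist}(v_i,R_i)^2}\Big\}\Big]\ge\frac{\kappa^2}{512H}.
$$

The summands are equal, and $R_i$ is independent of $v_i$. After also requiring $\varepsilon<\kappa^2/(512H)$, we can take $S$ to be a suitable realization of $R_1$. □

*Proof of Proposition 3.2.* Move the origin to $z$. Choose $r_0\le1$ so that every ball of radius $r_0$ has prior mass at most $\frac12$, and put $h_0=r_0/2$. Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals one for $|x|\le\frac12$ and zero for $|x|\ge1$. Set

$$
v(x)=\big(\chi(x/h),\ h^{-s}\chi(x/r_0)\,\Phi(x)\big).
$$

Then $v(0)=e_0$ and $\mathbb P\{v(x_i)=0\}\ge\frac12$. Every coordinate of $v$ has $\|\cdot\|_s$-norm at most $Ch^{-s}$.

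Suppose some $\gamma$ has $d_s(\hat\alpha_\gamma,\delta_0)<ch^s$, with $c$ small. The vector $\int v\,d\hat\alpha_\gamma$ lies in the column space $R$ of $\sum_iv(x_i)w(x_i,y_i)^\top$, and it is within $\frac12$ of $e_0$. Hence $\theta(R)\ge\frac12$. If such a $\gamma$ exists with probability at least $1-\varepsilon_H$, Theorem 3.1 supplies a subspace $S$.

Since $\theta(S)\ge\frac14$, the space $S$ contains a vector $(1,u)$ with $|u|\le4$. Let $E=\{y:(0,y)\in S\}$, which has dimension at most $H-1$. The linear map $(y^0,y)\mapsto\operatorname{proj}_{E^\perp}(y-y^0u)$ vanishes on $S$ and has norm at most $5$. For $|x|\le h$, it follows that

$$
h^{-s}\operatorname{dist}(\Phi(x),E)\le4+5\operatorname{dist}(v(x),S)\le9\max\{1,\operatorname{dist}(v(x),S)\}.
$$

Also $0\le v^0(x)\le\mathbf 1\{|x|\le h\}$. The conclusion of Theorem 3.1 therefore implies

$$
81\,\|\bar p\|_\infty\,n\,\mathcal C(h)\ge\varepsilon_H .
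$$

Decreasing $c$ proves the first assertion.

Now suppose $n$ suffices. By Lemma 2.2, there is a deterministic $h_m=o(m^{-1/(2s)})$ with $\mathbb P\{d_s(\hat\alpha,\delta_z)<ch_m^s\}\to1$. For each large $m$, fix a query for which the conditional probability exceeds $1-\varepsilon_H$. Given this query, $z$ and $w$ are deterministic and the prompt is still i.i.d. The first assertion gives $n\,\mathcal C(h_m)>c$. □

## C Proofs for Section 4

*Proof of Theorem 4.1.* Put $k=\min\{H-1,p\}$ and $q=p-k$. For $u\in\mathbb R^q$, define

$$
K_h(u)=\mathbf 1\{|u|\le h\}\min\{1,h^{2s}/|u|^2\},\qquad I(h)=h^k\int_{\mathbb R^q}K_h(u)\,du .
$$

When $q=0$, both $K_h$ and its integral equal one. Since $s>1$, polar coordinates give, as $h\to0$,

$$
I(h)\asymp\begin{cases}h^p,&q=0,\\ h^{p-1+s},&q=1,\\ h^{p-2+2s}\log(1/h),&q=2,\\ h^{p-2+2s},&q\ge3.\end{cases} \tag{7}
$$

Thus $n_H^*\asymp1/I(m^{-1/(2s)})$.

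*Necessity.* Here $\Phi(x)=x$. Enlarge $E$ to dimension $k$ and rotate it onto $\mathbb R^k\times\{0\}$. This shows that $\mathcal C(h)\le CI(h)$. If $n$ suffices, Proposition 3.2 gives $nI(h_m)\ge c$ for some $h_m=o(m^{-1/(2s)})$. By (7), $I(h_m)/I(m^{-1/(2s)})\to0$. Hence $n/n_H^*\to\infty$.

*Sufficiency.* If $n/n_H^*\to\infty$, choose $h=o(m^{-1/(2s)})$ with $nI(h)\to\infty$. Move the origin to $z$. With probability tending to one, $\bar p\ge c$ on $\{|x|\le2h\}$, and we condition on such a query.

Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^q$. Choose small balls $B_0,\dots,B_k$ inside the unit ball of $\mathbb R^k$, around the vertices of a simplex with the origin in its interior. Make them small enough that any choice of one point from each ball has the origin in its convex hull. Use the $k+1\le H$ kernels

$$
w_j(x)=\mathbf 1\{x'\in hB_j\}\,K_h(x'')/\bar p(x),
$$

omitting the indicator when $k=0$.

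The denominator $\sum_iw_j(x_i)$ has mean of order $nI(h)$ and variance at most $CnI(h)$. The vector $\sum_iw_j(x_i)x_i''$ has mean zero by symmetry. Since $K_h(u)|u|^2\le h^{2s}$, its second moment is at most $Ch^{2s}nI(h)$. Therefore, with probability tending to one all heads are nonempty, and

$$
\int x''\,d\alpha_j=O_P\big(h^s/\sqrt{nI(h)}\big).
$$

By convexity, $\int x'\,d\alpha_j\in hB_j$. So there are convex gates with $\int x'\,d\hat\alpha=0$. The output is then a probability measure supported in $\{|x|\le2h\}$, with mean $O_P(h^s)$. Taylor's theorem gives $d_s(\hat\alpha,\delta_0)=O_P(h^s)=o_P(m^{-1/2})$, and Lemma 2.2 finishes the proof. □

*Verification of Example 4.2.* Move the origin to $\bar T_m$ and put $w(x)=e^{-|x|^2/(2h^2)}$. Condition on $\bar T_m$ being near $x_0$.

The sum $\sum_iw(x_i)$ has mean of order $nh^p$ and variance $O(nh^p)$. The sum $\sum_iw(x_i)x_i$ has mean $O(nh^{p+2})$, by symmetry and the Lipschitz condition, and variance $O(nh^{p+2})$. The sum $\sum_iw(x_i)|x_i|^2$ has mean $O(nh^{p+2})$. Contributions from outside a fixed neighborhood are exponentially small.

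Taylor's theorem gives $d_2(\hat\alpha,\delta_0)=O_P(h^2+h/\sqrt{nh^p})$. The same integrals at bandwidth $\sigma/\sqrt m$ give $d_2(\Pi_m,\delta_0)=O_P(1/m)$. If $n\gg m^{(p+2)/4}$, choose $m^{-1/2}\ll h\ll m^{-1/4}$ with $nh^{p+2}\to\infty$. □

## D Sublevel Sets

We use two published theorems. For a plurisubharmonic function $\varphi$ on $\mathbb C^p$, let $c_0(\varphi)$ be the supremum of those $c\ge0$ for which $e^{-2c\varphi}$ is integrable near the origin.

**Semicontinuity** [5, Main Theorem 0.2]. *Let plurisubharmonic functions $\varphi_j$ converge in $L^1_{\rm loc}$ to a plurisubharmonic function $\varphi$. Then $\liminf_j c_0(\varphi_j)\ge c_0(\varphi)$. If $c<c_0(\varphi)$, then $e^{-2c\varphi_j}\to e^{-2c\varphi}$ in $L^1$ on some neighborhood of the origin.*

**Yomdin–Gromov lemma** [7, 2]. *Let $S\subset[-1,1]^p$ have dimension $p$ and be defined by a bounded number of polynomial inequalities of bounded degree. For each $k$, the set $S$ is covered by the images of at most $C$ maps $(0,1)^p\to S$ of $C^k$ norm at most $C$. The constant depends only on $p$, $k$ and the two bounds.*

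We also use a standard consequence of compactness for subharmonic functions. If tuples of polynomials $P_j$ of bounded degree converge coefficientwise to $P\ne0$, then $\log|P_j|\to\log|P|$ in $L^1_{\rm loc}$. Indeed, these functions are plurisubharmonic, are locally uniformly bounded above, and converge almost everywhere.

*Proof of Lemma 5.2.* If $H-1\ge M$, then $\ell(b)=p$ and the claim is trivial. Otherwise enlarge $E$ to dimension $H-1$. Let $P$ be a tuple of $M-H+1$ polynomials whose coefficient vectors form an orthonormal basis of $E^\perp$. Then $|P(x)|=\operatorname{dist}(\Phi(x),E)$ for real $x$. These tuples form a compact family.

*Step 1 (monomials and duality).* Fix $P$ and positive, rationally independent weights $\omega_1,\dots,\omega_p$. Gaussian elimination gives a basis $(Q_\nu)_{\nu\in\mathcal I}$ of the span of $P$, where

$$
Q_\nu(\zeta)=\zeta^\nu+\text{monomials of larger }\omega\text{-weight}.
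$$

The set $\mathcal I$ omits exactly $H-1$ of the indices with $1\le|\nu|\le D$.

Consider the linear program that minimizes $\sum_la_l$ subject to $a_l\ge1$ for all $l$ and $a\cdot\nu\ge b$ for all $\nu\in\mathcal I$. It is feasible. For feasible $a$, any $\nu$ with $a\cdot\nu<b$ has $|\nu|<s$ and lies outside $\mathcal I$. There are at most $H$ such indices, including zero. The value of the program is therefore at least $\ell(b)$.

By duality, there are $y_\nu,y_l'\ge0$ such that

$$
\sum_{\nu\in\mathcal I}y_\nu\,\nu+(y_1',\dots,y_p')=(1,\dots,1),\qquad c_1b+c_2\ge\ell(b), \tag{8}
$$

where $c_1=\sum_\nu y_\nu$ and $c_2=\sum_ly_l'$. For a nonzero tuple $P'$, define the plurisubharmonic function

$$
\varphi_{P'}(\zeta)=c_1\log|P'(\zeta)|+c_2\log|\zeta| .
$$

For the monomial tuple $Q^0=(\zeta^\nu)_{\nu\in\mathcal I}$, the identity in (8) gives

$$
e^{\varphi_{Q^0}(\zeta)}\ge\prod_\nu|\zeta^\nu|^{y_\nu}\prod_l|\zeta_l|^{y_l'}=\prod_l|\zeta_l|.
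$$

Hence $c_0(\varphi_{Q^0})\ge1$.

*Step 2 (degeneration).* For $\tau>0$, put

$$
Q^\tau_\nu(\zeta)=\tau^{-\omega\cdot\nu}Q_\nu(\tau^{\omega_1}\zeta_1,\dots,\tau^{\omega_p}\zeta_p).
$$

The tuple $Q^\tau$ differs from $P$ by invertible linear maps of source and target. Such maps change norms by bounded factors, so $c_0(\varphi_{Q^\tau})=c_0(\varphi_P)$. Since $Q^\tau\to Q^0$ as $\tau\to0$, semicontinuity gives $c_0(\varphi_P)\ge1$.

*Step 3 (uniform complex bound).* Fix $\Lambda\ge1$ and $0<\epsilon'<1$. We claim that, uniformly over the family and over $0<h\le1$,

$$
\operatorname{vol}_{2p}\{\zeta\in\mathbb C^p:|\zeta|\le\Lambda h,\ |P(\zeta)|\le\Lambda h^b\}\le C\,h^{2(1-\epsilon')\ell(b)}. \tag{9}
$$

If not, there are $P_j$ and $h_j$ for which the volume divided by $h_j^{2(1-\epsilon')\ell(b)}$ tends to infinity. The volumes are bounded, so $h_j\to0$. By compactness, assume that $P_j\to P$, and take $c_1,c_2$ from Step 1 for this limit.

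By Step 2 and semicontinuity, the integrals of $\exp\{-2(1-\epsilon')\varphi_{P_j}\}$ over a fixed neighborhood of the origin are bounded for large $j$. The $j$th set eventually lies in this neighborhood. On that set, (8) gives $e^{\varphi_{P_j}}\le\Lambda^{c_1+c_2}h_j^{\ell(b)}$. Markov's inequality now bounds the ratio, a contradiction.

*Step 4 (from complex to real).* Let $S=\{x\in\mathbb R^p:|x|\le h,\ |P(x)|\le h^b\}$, and assume that it has positive volume. Choose an integer $k\ge2$ with $\epsilon'k\ge\max\{s,\ell(b)\}$, and apply the Yomdin–Gromov lemma.

Divide each parameter cube into $\lceil h^{-\epsilon'}\rceil^p$ equal cubes and rescale them to unit size. Up to a null set, $S$ is covered by the images of at most $Ch^{-p\epsilon'}$ maps $\phi:(0,1)^p\to S$. Their $C^k$ norms are bounded, and their derivatives of order $k$ are at most $Ch^{\epsilon'k}$.

Let $\psi$ be the Taylor polynomial of degree $k-1$ of one such map, taken at the center of the cube. Then $\|\phi-\psi\|_{C^1}\le Ch^{\epsilon'k}$. It follows that $|\psi|\le Ch$ and $|P\circ\psi|\le Ch^b$ on the cube.

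Both $\psi$ and $P\circ\psi$ have bounded degree. By equivalence of norms, $|\psi|\le\Lambda h$ and $|P\circ\psi|\le\Lambda h^b$ on the unit polydisc $\Delta\subset\mathbb C^p$, with $\Lambda$ independent of $h$ and $P$. Thus $\psi(\Delta)$ lies in the set in (9).

Let $J$ be the Jacobian determinant of $\psi$. By Bézout's theorem, each point has at most $k^p$ preimages at which $J\ne0$. Equivalence of norms and the area formula give

$$
\sup_{(0,1)^p}|J|^2\le C\int_\Delta|J|^2\le Ck^p\operatorname{vol}_{2p}\psi(\Delta)\le Ch^{2(1-\epsilon')\ell(b)}.
$$

The Jacobian determinant of $\phi$ differs from $J$ by at most $Ch^{\ell(b)}$. Each image therefore has volume at most $Ch^{(1-\epsilon')\ell(b)}$. Summing over the maps,

$$
\operatorname{vol}S\le Ch^{\ell(b)-\epsilon'(\ell(b)+p)}.
$$

Taking $\epsilon'$ small proves the lemma. □

## E Proofs for Section 5

*Proof of Theorem 5.1(a).* Let $(a,b)$ attain (1). We may take $b\ge1$, since raising $b$ to one preserves feasibility. Put $\mathcal A=\{\nu:a\cdot\nu<b\}$. This set contains zero, has at most $H$ elements, and contains only indices with $|\nu|\le D$.

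Choose $h=o(m^{-1/(2s)})$ with $nh^\rho\to\infty$. Move the origin to $z$, and set

$$
B=\prod_l[0,h^{a_l}],\qquad u(x)=(x_l/h^{a_l})_{l\le p},\qquad \lambda=n\operatorname{vol}B.
$$

Then $\lambda h^{2(s-b)}=nh^\rho\to\infty$, and in particular $\lambda\to\infty$. With probability tending to one, $\bar p\ge c$ on $B$, and we condition on such a query.

*The heads.* For $\nu\in\mathcal A$, choose a polynomial $K_\nu$ with

$$
\int_{[0,1]^p}K_\nu(u)\,u^{\nu'}du=\mathbf 1\{\nu=\nu'\}\qquad\text{for all }|\nu'|\le D.
$$

If $|\mathcal A|\ge2$, replace one $K_{\nu_*}$ with $\nu_*\neq0$ by the constant $1$. The moment matrix $(\int K_\nu u^{\nu'})_{\nu',\nu\in\mathcal A}$ stays invertible, because it differs from the identity in one column and that column has a positive diagonal entry.

Let $V$ be the span of $1$ and the $K_\nu$. Its dimension is at most $\max\{2,|\mathcal A|\}\le H$. Since it contains $1$, it has a basis of functions $f_j$ that are positive on the cube. Use the kernels $w_j(x)=\mathbf 1_B(x)f_j(u(x))/\bar p(x)$. Whenever $B$ contains an atom, real gates can realize the weights

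$$
W_i=\frac{\mathbf 1_B(x_i)}{\lambda\,\bar p(x_i)}\sum_{\nu\in\mathcal A}\beta_\nu K_\nu(u(x_i))
$$

for any coefficients $\beta$.

*The gates.* For $\nu\in\mathcal A$ and $|\nu'|\le D$, a variance bound gives

$$
\Gamma_{\nu'\nu}:=\sum_i\frac{\mathbf 1_B(x_i)}{\lambda\,\bar p(x_i)}K_\nu(u(x_i))\,u(x_i)^{\nu'}=\int_{[0,1]^p}K_\nu(u)\,u^{\nu'}du+O_P(\lambda^{-1/2}).
$$

With probability tending to one, we can solve $\sum_\nu\Gamma_{\nu'\nu}\beta_\nu=\mathbf 1\{\nu'=0\}$ for all $\nu'\in\mathcal A$. The solution satisfies $\beta_\nu=\mathbf 1\{\nu=0\}+O_P(\lambda^{-1/2})$.

The resulting weights match the moments of $\delta_0$ indexed by $\mathcal A$ exactly. For $\nu'\notin\mathcal A$ with $|\nu'|\le D$, we have $\int K_0u^{\nu'}=0$ and $a\cdot\nu'\ge b$. Hence

$$
\sum_iW_i\,x_i^{\nu'}=h^{a\cdot\nu'}\sum_\nu\Gamma_{\nu'\nu}\beta_\nu=O_P(h^b\lambda^{-1/2})=o_P(h^s).
$$

Finally, $\sum_i|W_i|=O_P(1)$, and $|x|\le\sqrt p\,h$ on $B$. Taylor expansion to degree $D$ gives $d_s(\hat\alpha,\delta_0)=O_P(h^s)$, and Lemma 2.2 concludes. □

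*Proof of Theorem 5.1(b).* Fix an integer $L$ and $\epsilon'>0$, and put $b_j=js/L$. For a subspace $E$ in (3), let $S_0=\{|x|\le h\}$. For $1\le j\le L$, let $S_j$ be the set in Lemma 5.2 with $b=b_j$. Since $\ell(0)=p$, we have $\operatorname{vol}S_j\le Ch^{\ell(b_j)-\epsilon'}$ for every $j$.

The integrand of (3) is at most $h^{2(s-b_j)-2s/L}$ on $S_j\setminus S_{j+1}$, and at most one on $S_L$. Because $\ell(b_j)+2(s-b_j)\ge\rho$, summing gives

$$
\mathcal C(h)\le C\,h^{\rho-\epsilon'-2s/L}.
$$

Take $L$ large and $\epsilon'$ small, and apply Proposition 3.2. □

*Proof of the single-head statement.* For $s>2$ we have $d_s\le Cd_2$, which gives one direction. Conversely, suppose one head satisfies $d_s(\hat\alpha,\delta_z)=o_P(m^{-1/2})$. Test against $1$, the coordinates of $x-z$, and $|x-z|^2$, each multiplied by a fixed smooth cutoff equal to one on the convex hull of $\mathcal X$.

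The mass of $\hat\alpha$ is $1+o_P(m^{-1/2})$. Since $\hat\alpha$ is a multiple of a nonnegative measure, it is nonnegative with probability tending to one. Its first and second moments about $z$ are $o_P(m^{-1/2})$. Taylor's theorem then gives $d_2(\hat\alpha,\delta_z)=o_P(m^{-1/2})$, and Lemma 2.2 applies. □

*Proof of Corollary 5.3.* (a) We may take $b\ge1$. The count in (1) includes zero and every unit vector whose coordinate has $a_l<b$. If $H\le p-1$, at least two coordinates therefore have $a_l\ge b$. The objective is then at least $(p-2)+2b+2(s-b)=p+2s-2$. Equality holds at $a=(1,\dots,1)$ and $b=1$.

(b) The objective equals $p$ only at $a=(1,\dots,1)$ and $b=s$. The count there is $\binom{p+D}{p}$.

(c) For $p=1$, the constraint reads $b\le Ha$. The function $a+2\max\{s-Ha,0\}$ is minimized over $a\ge1$ at $a=\max\{1,s/H\}$. □
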